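# Optimal Sample Complexity and Collapse of the Hierarchy in Learning Quantum Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training or certifying a generative quantum model requires comparing two ensembles of unknown states, yet the cost of a fully discriminative comparison has not been determined. For ensembles of $N$ pure states in dimension $d$ with unknown weights, we show that estimating the Wasserstein distance to error $\epsilon$ takes $\Theta\big(N\min\{d,\log N\}^2/(\epsilon^2\log N)\big)$ samples. The constants are universal if $d\ge\log N$ or $\epsilon\ge N^{-1/(6d)}$; otherwise our bounds differ by a factor $O(\log(1/\epsilon))$. In fixed dimension we prove a dichotomy. At small fixed error, a continuous loss costs $O(1)$ samples if the average states determine it, and $\Theta(N/\log N)$ samples if they do not. The hierarchy of exponents $1-1/k$ known for uniform ensembles therefore collapses when the weights are unknown. For uniform weights, we place the Wasserstein distance at level $k=\Theta(d/\epsilon)$ of that hierarchy.

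## I. Introduction

Many quantum experiments output a random classical label together with a state conditioned on that label. Generative quantum models work in this way [1–3], as do experiments on measurement-induced dynamics [4,5]. Their output is an ensemble of states, and a basic task is to measure how far it is from a target ensemble. The task is hard because a label cannot be requested again, and each sample carries only one copy of its state.

Yao, Li, Chen and Zhuang [1] asked how the cost of this task depends on the discriminative power of the loss. For uniform ensembles of $N$ states, they proved that the loss MMD-$k$, which compares $k$-th moments, costs $\Theta(N^{1-1/k})$ samples. For the fully discriminative Wasserstein distance, they proved an upper bound $O(N\log N)$ in fixed dimension and a lower bound $\Omega(N^{1-\gamma})$ in dimension $O(1/\gamma)$.

Three questions remain. What is the true cost of full discriminative power? How does it depend on the dimension, which is exponential in the number of qubits? And does the hierarchy persist when the weights are unknown Born probabilities?

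**Our contributions.** We answer all three questions. The table summarizes the results, with $W$ denoting the Wasserstein distance.

| Loss | Regime | Weights | Samples |
|---|---|---|---|
| $W$ | $d\ge\log N$ | unknown or uniform | $\Theta(N\log N/\epsilon^2)$ |
| $W$ | $d\le\log N$, $\epsilon\ge N^{-1/(6d)}$ | unknown | $\Theta(Nd^2/(\epsilon^2\log N))$ |
| any continuous loss not determined by the average states | fixed $d$ and small $\epsilon$ | unknown | $\Theta(N/\log N)$ |
| $W$ | fixed $d$ and generic small $\epsilon$ | uniform | $\Theta(N^{1-1/k})$, $k=\Theta(d/\epsilon)$ |

The cost of full discriminative power thus grows quadratically with the dimension until $d\approx\log N$, and then stops growing. At fixed accuracy, no loss that separates nearby ensembles from distant ones is cheaper by more than a constant factor. With unknown weights and fixed dimension, MMD-2 already has the same cost in $N$ as learning the entire ensemble.

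**Related works.**
*Quantum ensembles.* Reference [1] is the closest earlier work. It also treats known weights of order $1/N$, and its collision argument is used in Theorem IV.6(b). Reference [6] studies error exponents for hypothesis testing between ensembles. Bao et al. [7] estimate frame potentials from labeled samples and ask whether their dependence on the effective number of labels is necessary. Theorem IV.5 gives the worst-case order in $N$ for that task, at fixed dimension and accuracy.

*The postselection problem.* References [4,5] analyze what can be inferred when labels do not repeat. Du et al. [8] prove hardness for quantities that separate Haar-random projected ensembles from computational-basis ensembles. Theorem IV.5 covers every continuous property and has a matching upper bound.

*Shadow tomography.* Dimension-free shadow tomography [9,10], applied to all pairwise SWAP observables, gives $O(N\log^2N/\epsilon^2)$ samples for uniform ensembles. We reach the optimal rate without estimating the individual fidelities. Our measurement adapts the idea of summing noncommuting tests from the quantum OR lemma [11].

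*Classical estimation.* The rate $N/\log N$ is familiar from estimating the unseen in one or several populations [12,13]. Related logarithmic gains occur for populations of parameters [14] and nonsmooth Gaussian functionals [15]. We use deconvolution kernels [16], the Poisson-summation idea behind lattice smoothing [17], and polynomial kernels of Newman–Shapiro type [18].

## II. Preliminary: Quantum Ensembles and Transport Distances

**Definition II.1 (Ensemble).** An ensemble with $N$ labels is a list $\mathcal E=\{(p_i,\rho_i)\}_{i=1}^N$ of probabilities and states on $\mathbb C^d$, $d\ge2$. A sample consists of a label $i\sim p$ and one copy of $\rho_i$. The ensemble is *uniform* if every $p_i=1/N$.

States are pure unless stated otherwise. We identify $\mathcal E$ with the probability measure $\sum_ip_i\delta_{\rho_i}$, which forgets the labels. The $k$-th moment of a measure $\mu$ on states is $\int\rho^{\otimes k}d\mu$. MMD-$k$ is the squared Hilbert–Schmidt distance between $k$-th moments.

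Let $\tau(\psi,\phi)=(1-|\langle\psi|\phi\rangle|^2)^{1/2}$ be the trace distance. Minimizing over couplings of $\psi\sim\mu$ and $\phi\sim\nu$, define
$$W(\mu,\nu)=\min\mathbb E\,\tau(\psi,\phi)^2,\qquad W_1(\mu,\nu)=\min\mathbb E\,\tau(\psi,\phi).$$
Here $W$ is the Wasserstein distance of Ref. [1]. We have $W_1^2\le W\le W_1\le\mathrm{TV}$. Fidelity is 1-Lipschitz in each argument with respect to $\tau$, so gluing couplings gives
$$|W(\mu,\nu)-W(\mu',\nu')|\le W_1(\mu,\mu')+W_1(\nu,\nu').\tag{1}$$

Logarithms are natural, and $D:=\min\{d,\log N\}$. The symbols $c,C,\epsilon_0,N_0$ denote positive constants, which are universal unless parameters are declared fixed.

## III. Sampling and Measurement Setup

**Definition III.1 (Sample complexity).** A protocol receives $M$ samples from each of two ensembles and applies an arbitrary joint measurement. Let $M(N,d,\epsilon)$ be the least $M$ for which some protocol estimates $W$ to error $\epsilon$, with probability at least $2/3$, for all pairs of $N$-label ensembles. Define $M_{\rm unif}(N,d,\epsilon)$ likewise for uniform ensembles.

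We allow repeated states and zero weights. This does not change the complexity, because both the loss and the output law of a fixed protocol are continuous in the states and weights.

Most of our proofs use an optical description of sampling. For $a\in\mathbb C^n$, let $[a]$ be the pure state along $a$. The coherent state
$$|c_a\rangle=e^{-|a|^2/2}\bigoplus_{j\ge0}\frac{a^{\otimes j}}{\sqrt{j!}}$$
satisfies $|\langle c_x|c_y\rangle|^2=e^{-|x-y|^2}$. For a list $\mathbf a=(a_1,\dots,a_N)$ with $S=\sum_i|a_i|^2$, put $\mathcal E[\mathbf a]=\{(|a_i|^2/S,[a_i])\}_i$.

**Lemma III.2 (Samples and coherent states).**

(i) From $\mathrm{Poisson}(S)$ samples of $\{(p_i,\psi_i)\}$ one can generate $Y_i=a_i+Z_i$ for all $i$, where $a_i=e^{\mathrm i\theta_i}\sqrt{Sp_i}\,\psi_i$. The $\theta_i$ are uniform, the $Z_i$ have density $\pi^{-d}e^{-|z|^2}$, and all are independent.

(ii) From $\bigotimes_i|c_{a_i}\rangle$ one can generate $M\le S/2$ samples of $\mathcal E[\mathbf a]$, failing with probability at most $4/S$.

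*Proof.* (i) The label counts are independent $\mathrm{Poisson}(Sp_i)$ variables. The copies with label $i$ therefore form the state $|c_{a_i}\rangle\langle c_{a_i}|$ averaged over $\theta_i$. Apply the heterodyne measurement $\pi^{-d}|c_y\rangle\langle c_y|\,dy$.

(ii) The product is the coherent state of $\sum_i|i\rangle\otimes a_i$. Measuring the total particle number leaves $\mathrm{Poisson}(S)$ copies of $|\Psi\rangle=S^{-1/2}\sum_i|i\rangle\otimes a_i$. Measure their label registers. Chebyshev's inequality bounds the probability of too few copies. ∎

Lower bounds proved through (ii) hold even if the learner receives copies of the premeasurement state $|\Psi\rangle$.

## IV. Sample Complexity of Comparing Ensembles

### A. Sample complexity of Wasserstein distance

For $N\ge N_0$ and $\epsilon\le\epsilon_0$, our main result is
$$M(N,d,\epsilon)=\Theta\!\left(\frac{N\min\{d,\log N\}^2}{\epsilon^2\log N}\right)\quad\text{if } d\ge\log N\text{ or }\epsilon\ge N^{-1/(6d)}.\tag{2}$$
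It follows from one lower bound and two protocols.

**Theorem IV.1 (General lower bound).** For all $N\ge N_0$, $d\ge2$ and $0<\epsilon\le\epsilon_0$,
$$M(N,d,\epsilon)\ge c\,\frac{ND^2}{\epsilon^2\log N}.$$
This holds even when the second ensemble is known.

The proof is in Appendix A. The hard ensembles are built from two cosets of a lattice. The cosets are far apart, but their Fourier transforms agree at all frequencies that quantum noise leaves visible.

**Theorem IV.2 (Dimension-free upper bound).** For $N\ge2$ and every $d$, the distance $W$ can be estimated to error $\epsilon$, with failure probability $\delta$, whenever
$$M\ge8\epsilon^{-2}\big(4N\log N+\log(4/\delta)\big).$$

The protocol measures a single observable. Let $n_i$ and $n'_j$ be the label counts of the two ensembles, whose registers are $\mathsf A_1,\dots,\mathsf A_M$ and $\mathsf B_1,\dots,\mathsf B_M$. Let $\mathcal V$ be the set of vertices of the transportation polytope
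$$\Big\{Q\ge0:\ \textstyle\sum_jQ_{ij}=n_i,\ \sum_iQ_{ij}=n'_j\Big\}.$$
Every vertex $Q$ is integral, so some perfect matching $\pi_Q$ of the registers has $Q_{ij}$ pairs with labels $(i,j)$. With $\beta=M\epsilon/2$, set
$$H_Q=\frac1M\sum_{\ell=1}^M\mathrm{SWAP}(\mathsf A_\ell,\mathsf B_{\pi_Q(\ell)}),\qquad H=\frac1\beta\log\sum_{Q\in\mathcal V}e^{\beta H_Q}.\tag{3}$$
The protocol measures $H$ and returns one minus the outcome. The $H_Q$ do not commute, but the outcome still concentrates at the largest of their means (Appendix B.1).

In low dimension it is better to learn each ensemble separately.

**Theorem IV.3 (Learning an ensemble).** Let $N\ge N_0$ and $0<\epsilon<1$. One can output a probability measure $\widehat{\mathcal E}$ with $W_1(\widehat{\mathcal E},\mathcal E)\le\epsilon/2$, with probability at least $0.9$, using

(a) $O(Nd/\epsilon^2)$ samples in general;

(b) $O(Nd^2/(\epsilon^2\log N))$ samples if $\epsilon\ge N^{-1/(6d)}$.

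The proof is in Appendix B.2. For fixed $d$ and $\epsilon$, protocol (b) sees only a vanishing fraction of the labels.

Together with (1), these theorems prove (2). In the remaining window, $d<\log N$ and $\epsilon<N^{-1/(6d)}$, bound (a) exceeds the lower bound by a factor of order $\log N/d<6\log(1/\epsilon)$. For each fixed $\epsilon\le\epsilon_0$, the order $ND^2/\log N$ is therefore correct uniformly in $d$.

### B. Sample complexity of general distance metrics

Changing the loss cannot make full discrimination cheaper.

**Theorem IV.4 (Cost of full discriminative power).** There is a universal $\Delta_*>0$ with the following property. For each fixed $\alpha\in(0,\Delta_*)$ and large $N$, deciding whether $W\le\alpha$ or $W\ge\Delta_*$ takes $\Theta_\alpha(ND^2/\log N)$ samples, uniformly in $d$.

In fixed dimension, giving up discriminative power does not help either, unless nothing beyond the first moment is kept.

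**Theorem IV.5 (Dichotomy for continuous losses).** Fix $d$. Let $\mathcal S$ be either the set of pure states or the set of all density matrices on $\mathbb C^d$. Let $\Phi$ be a weakly continuous real function of two probability measures on $\mathcal S$. Consider estimating $\Phi$ to fixed error $\epsilon$ on $N$-label ensembles with unknown weights.

(a) If $\Phi$ depends only on the two average states, $O(1)$ samples suffice.

(b) Otherwise there is $\epsilon_\Phi>0$ such that, for each $\epsilon\in(0,\epsilon_\Phi)$, the sample complexity is $\Theta(N/\log N)$.

The lower bound allows arbitrary measurements. The upper bounds use one fixed single-copy measurement and no quantum memory.

Case (b) includes MMD-$k$ and the frame potentials for all $k\ge2$, as well as the average entanglement entropy. Thus $N/\log N$ is the exact worst-case order of the postselection overhead. Both theorems are proved in Appendix C.

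### C. Sample complexity for uniform ensembles

To locate $W$ in the hierarchy of Ref. [1], define
$$\Delta_k=\tfrac12\sup|W(\mu,\nu)-W(\mu',\nu')|.$$
The supremum is over probability measures on the pure states of $\mathbb C^d$ such that $\mu,\mu'$ have equal $k$-th moments, and so do $\nu,\nu'$. By taking partial traces, $\Delta_k$ is nonincreasing in $k$.

**Theorem IV.6 (Wasserstein distance between uniform ensembles).**

(a) If $N\ge N_0$, $d\ge\log N$ and $\epsilon\le\epsilon_0$, then $M_{\rm unif}=\Theta(N\log N/\epsilon^2)$.

(b) For fixed $d$, $k\ge2$ and $\epsilon$ with $\Delta_k<\epsilon<\Delta_{k-1}$, we have $M_{\rm unif}=\Theta(N^{1-1/k})$.

(c) For all $d\ge2$ and $k\ge1$, $\;c\min\{1,d/k\}\le\Delta_k\le4d/k$.

The proof is in Appendix D. Every small $\epsilon$ outside the countable set $\{\Delta_k\}$ thus has an exact exponent $1-1/k$, with $k=\Theta(d/\epsilon)$. In particular, the dimension $O(1/\gamma)$ in the lower bound of Ref. [1] has the optimal order.

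## V. Conclusion and Discussion

The polynomial hierarchy of Ref. [1] relies on prior knowledge of the weights. Without it, and at small fixed accuracy, every continuous loss that sees beyond the average state costs at least of order $N/\log N$ samples. A fully discriminative loss costs $O(N\log N)$ samples for any number of qubits.

All of these are worst-case statements, and structured ensembles may be easier. We have not removed the factor $\log(1/\epsilon)$ in the window described in Sec. IV A, or determined the dimension dependence for mixed states. We also do not know an efficient circuit for measuring the observable (3).

## Appendix A: Proof of Theorem IV.1: general lower bound

We write $\hat\mu(\xi)=\int e^{-\mathrm i\xi\cdot x}d\mu(x)$ and identify $\mathbb C^n$ with $\mathbb R^{2n}$. The unit ball of $\mathbb R^m$ has volume $v_m\le(2\pi e/m)^{m/2}$.

Square the Fourier transform of a real, even, smooth bump function on $\mathbb R$, and rescale it to a probability density of variance one. Let $U_1,\dots,U_m$ be independent with this density, and let $K$ be the density of $m^{-1/2}(U_1,\dots,U_m)$. Then $K$ is an even Schwartz function, and $\hat K$ is supported in a cube of side $O(\sqrt m)$. Hence, for universal $A_0,B_0\ge1$,
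$$\int|x|^2K=1,\qquad\int|x|^4K\le B_0,\qquad\hat K(\xi)=0\ \text{ for }|\xi|>A_0m.\tag{A1}$$

Put $r_0=1/(4eA_0)$. Call two probability measures $\mu_0,\mu_1$ on $\mathbb R^m$ a *separated pair* if both satisfy the two moment conditions in (A1) and their supports are at distance at least $r_0$.

### 1. Two cosets with the same low frequencies

**Lemma A.1.** For every $m\ge1$ there is a separated pair with $\hat\mu_0(\xi)=\hat\mu_1(\xi)$ for $|\xi|\le m$.

*Proof.* By the Minkowski–Hlawka theorem [19], for each $r>0$ some lattice of determinant $2v_mr^m$ has no nonzero vector of length at most $r$. (For $m=1$, take $4r\mathbb Z$.) Let $\Lambda'$ be such a lattice for $r=2A_0m$. Let
$$\Lambda=\{x:x\cdot w\in2\pi\mathbb Z\ \text{for all }w\in\Lambda'\},\qquad\mu^z=\det\Lambda\sum_{x\in\Lambda+z}K(x)\delta_x.$$
For $|\xi|\le m$, Poisson summation and (A1) give
$$\widehat{\mu^z}(\xi)=\sum_{w\in\Lambda'}e^{\mathrm iw\cdot z}\hat K(\xi+w)=\hat K(\xi).$$
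Differentiating at zero shows that $\mu^z$ is a probability measure with the same moments as $K$.

Choose $z$ at the largest possible distance $\varrho$ from $\Lambda$. Balls of radius $\varrho$ around $\Lambda$ cover $\mathbb R^m$, so $v_m\varrho^m\ge\det\Lambda=(2\pi)^m/(2v_mr^m)$. Hence $\varrho\ge m/(2er)=r_0$. Take $\mu_0=\mu^0$ and $\mu_1=\mu^z$. ∎

### 2. Indistinguishability under arbitrary measurements

**Lemma A.2.** Let $N\ge3$. For $b=0,1$, let $\lambda_b$ be a probability measure on $\mathbb C^n$, and put $\omega_b=\int|c_a\rangle\langle c_a|\,d\lambda_b(a)$.

(i) If $\hat\lambda_0=\hat\lambda_1$ on $|\xi|\le R:=16\sqrt{n+\log N}$, then $\frac12\|\omega_0-\omega_1\|_1\le N^{-4}$.

(ii) Suppose $\frac12\|\omega_0-\omega_1\|_1\le N^{-4}$. Under hypothesis $b$, draw $a_1,\dots,a_N$ independently from $\lambda_b$. Suppose that $\sum_i|a_i|^2\ge S_0\ge1000$ with probability at least $0.99$ under each hypothesis. Then the two output laws of any protocol using at most $S_0/2$ samples of $\mathcal E[\mathbf a]$ are within $0.1$ in total variation.

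*Proof.* (i) In $L^2$ of the Gaussian measure $\mathcal N(0,2I_{2n})$, let $u_x(\xi)=e^{-\mathrm ix\cdot\xi}$. Then
$$\langle u_x|u_y\rangle=e^{-|x-y|^2}=\langle c_x|c_y\rangle\langle c_{\bar x}|c_{\bar y}\rangle.$$
So $u_x\mapsto c_x\otimes c_{\bar x}$ extends to an isometry. Followed by a partial trace, it sends $\sigma_b=\int|u_x\rangle\langle u_x|\,d\lambda_b$ to $\omega_b$.

The integral kernel of $\sigma_b$ is $\hat\lambda_b(\xi-\xi')$. If $\Pi$ is multiplication by the indicator of $|\xi|\le R/2$, then $\Pi\sigma_0\Pi=\Pi\sigma_1\Pi$. Since $\mathbb Ee^{|\xi|^2/8}=2^n$, for every $x$ we have
$$q:=\|(1-\Pi)u_x\|^2\le2^ne^{-R^2/32}\le N^{-8}/4.$$
Compression by $\Pi$ changes each $|u_x\rangle\langle u_x|$ by at most $2\sqrt q$ in trace norm. Thus $\frac12\|\sigma_0-\sigma_1\|_1\le2\sqrt q\le N^{-4}$, and data processing proves (i).

(ii) By Lemma III.2(ii), the protocol can be simulated from $\omega_b^{\otimes N}$, except with probability $0.01+4/S_0$. The total variation is therefore at most $N^{-3}+0.028<0.1$. ∎

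### 3. Separation of the Wasserstein values

Let $m\le d-1$. Regard $\mathbb R^m$ as the real span of $m$ basis vectors orthogonal to a further basis vector $e_0$. For a measure $\mu$ on $\mathbb R^m$, let $\mathcal E_t(\mu)$ be the law of $[e_0+tX]$ with $X\sim\mu$. The next lemma finds a reference ensemble that responds to this perturbation at first order in $t$.

**Lemma A.3.** There are universal $g,t_0\in(0,1)$ and $C_0\ge2$ with the following property. For every separated pair on $\mathbb R^m$ and every $N\ge C_0^m$, there is a uniform $N$-label ensemble $\mathcal R$ such that, for $0<t\le t_0$ and $w_b:=W(\mathcal E_t(\mu_b),\mathcal R)$:

(i) $w_1-w_0\ge gt$;

(ii) if $x_1,\dots,x_N$ are independent with law $\mu_b$, then with probability at least $0.99$,
$$\big|W\big(\mathcal E[(e_0+tx_i)_i],\mathcal R\big)-w_b\big|\le gt/4.$$

*Proof.* *Step 1: Quantization.* For $\eta\in(0,1)$ put $T_\eta=2\sqrt{B_0}/\eta$. Let $q_\eta$ round the ball of radius $T_\eta$ to an $\eta/2$-net of that ball, and send its complement to $0$. This map takes $J_\eta\le(2+4T_\eta/\eta)^m$ values. For $X_b\sim\mu_b$,
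$$\mathbb E|X_b-q_\eta(X_b)|^2\le\eta^2/4+B_0/T_\eta^2\le\eta^2.\tag{A2}$$
Let $\mu_b^N$ be the empirical measure of the $x_i$, and let $\mathsf d$ be the transport distance with cost $|x-y|$. An empirical distribution on $J$ points has expected total variation error at most $\frac12\sqrt{J/N}$. Hence
$$\mathbb E\,\mathsf d(\mu_b^N,\mu_b)\le2\eta+T_\eta\sqrt{J_\eta/N}.\tag{A3}$$
Choosing first $\eta$ and then $C_0$ makes this smaller than any prescribed constant, for all $m$.

*Step 2: A separating statistic.* Take $\eta=r_0^2/16$ and $T=T_\eta$. Round the probabilities of $q_\eta(X_0)/T$ to multiples of $1/N$, and let $V$ have the rounded law. Then $|V|\le1$. For large $C_0$, there is a coupling with
$$\|TV-X_0\|_{L^2}\le\eta+2T\sqrt{J_\eta/N}\le2\eta.$$
Let $\Gamma(\mu)$ be the supremum of $\mathbb E[X\cdot V]$ over couplings with $X\sim\mu$. It is 1-Lipschitz with respect to $\mathsf d$, and $T\,\Gamma(\mu_0)\ge1-2\eta$. Any coupling of $X_1$ and $V$ can be glued to the one above, which gives
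$$T\,\mathbb E[X_1\cdot V]\le\mathbb E[X_1\cdot X_0]+2\eta=1-\tfrac12\mathbb E|X_1-X_0|^2+2\eta\le1-\tfrac12r_0^2+2\eta.$$
Thus $\Gamma(\mu_0)-\Gamma(\mu_1)\ge r_0^2/(4T)=:2g$.

*Step 3: The reference ensemble.* For $|v|\le1$, let $\phi(v)=\cos\theta\,e_0+\sin\theta\,v/|v|$, where $\theta\in[0,\pi/4]$ and $\sin2\theta=|v|$. Set $\phi(0)=e_0$. Let $\mathcal R$ be the law of $\phi(V)$. The fidelity $F$ between $[e_0+tx]$ and $\phi(v)$ satisfies
$$(1+t^2|x|^2)F=\cos^2\theta+t\,x\cdot v+t^2\sin^2\theta\,(x\cdot v/|v|)^2.$$
So $|F-\cos^2\theta-t\,x\cdot v|\le t^2|x|^2$. The number $w_*=\mathbb E\sin^2\theta$ does not depend on the coupling, and therefore
$$\big|W(\mathcal E_t(\mu),\mathcal R)-w_*+t\,\Gamma(\mu)\big|\le t^2\int|x|^2d\mu.\tag{A4}$$
Take $t_0=g/2400$. Then $w_1-w_0\ge2gt-2t^2\ge gt$, which is (i).

*Step 4: Finite ensembles.* The weights of $\mathcal E[(e_0+tx_i)_i]$ are proportional to $1+t^2|x_i|^2$. Its total variation distance from $\mathcal E_t(\mu_b^N)$ is thus at most $t^2\int|x|^2d\mu_b^N$. By (1) and (A4), the error in (ii) has mean at most $t\,\mathbb E\,\mathsf d(\mu_b^N,\mu_b)+3t^2$. By (A3), this is at most $gt/400$ for large $C_0$. Markov's inequality gives (ii). ∎

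### 4. An accurate estimator would distinguish the hypotheses

Let $m=\min\{d-1,\lfloor\log N/\log C_0\rfloor\}=\Theta(D)$. Take the pair of Lemma A.1 and the corresponding reference $\mathcal R$. Set
$$t=5\epsilon/g,\qquad R=16\sqrt{m+1+\log N},\qquad h=m/R.$$
We have $t\le t_0$ when $\epsilon_0$ is small. Under hypothesis $b$, draw $x_i\sim\mu_b$ independently and put
$$a_i=(h/t)e_0+hx_i\in\mathbb C^{m+1}.\tag{A5}$$
The Fourier transforms of the two laws of $a_i$ agree on $|\xi|\le R$. Also $\sum_i|a_i|^2\ge S_0:=Nh^2/t^2$, and $S_0\ge1000$ for large $N_0$. So Lemma A.2 applies.

Now $\mathcal E[\mathbf a]=\mathcal E[(e_0+tx_i)_i]$ and $gt/4>\epsilon$. By Lemma A.3, thresholding an estimate of $W(\mathcal E[\mathbf a],\mathcal R)$ at $(w_0+w_1)/2$ identifies $b$ with probability at least $2/3-0.01$. The output laws are then more than $0.3$ apart. This forces $M>S_0/2\ge cND^2/(\epsilon^2\log N)$. ∎

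## Appendix B: Upper bounds: proofs for Section IV A

### 1. Proof of Theorem IV.2: dimension-free upper bound

Condition on the labels. Let $F_Q=M^{-1}\sum_{ij}Q_{ij}|\langle\psi_i|\phi_j\rangle|^2$, and let $Q^*\in\mathcal V$ attain the maximum $F^*$. Then $1-F^*$ is the Wasserstein distance between the two ensembles with their empirical weights. A vertex is determined by its support, which has fewer than $2N$ entries. Hence $|\mathcal V|\le N^{4N}$.

For fixed $Q$, the SWAP operators in $H_Q$ act on disjoint pairs of a product state. Their outcomes are independent signs, so Hoeffding's lemma gives
$$\langle e^{\pm\beta H_Q}\rangle\le e^{\pm\beta F_Q+\beta^2/(2M)}.$$
Let $Z$ be the outcome of measuring $H$. Then
$$\mathbb Ee^{\beta Z}=\sum_Q\langle e^{\beta H_Q}\rangle\le|\mathcal V|\,e^{\beta F^*+\beta^2/(2M)}.$$
Inversion reverses the order of positive definite operators, so we also have
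$$\mathbb Ee^{-\beta Z}=\Big\langle\Big(\sum_Qe^{\beta H_Q}\Big)^{-1}\Big\rangle\le\langle e^{-\beta H_{Q^*}}\rangle\le e^{-\beta F^*+\beta^2/(2M)}.$$
Markov's inequality gives $\Pr(|Z-F^*|>\epsilon/2)\le2N^{4N}e^{-M\epsilon^2/8}$.

By Hoeffding's inequality and a union bound over sets of labels, each empirical weight vector has total variation error above $\epsilon/4$ with probability at most $2^Ne^{-M\epsilon^2/8}$. By (1), the total failure probability is at most $4N^{4N}e^{-M\epsilon^2/8}\le\delta$. ∎

### 2. Proof of Theorem IV.3: learning an ensemble

*Step 1: Reduction to Gaussian data.* Let $\mathcal L$ be the set of 1-Lipschitz functions from pure states to $[0,1]$. For $f\in\mathcal L$, put $\tilde f(x)=|x|^2f([x])$ and $\tilde f(0)=0$. Since $|x|\,\tau([x],[y])=\mathrm{dist}(x,\mathbb Cy)\le|x-y|$,
$$|\tilde f(x+u)-\tilde f(x)|\le3|x||u|+|u|^2.\tag{B1}$$
For a positive measure $\nu$, put $\mathrm{err}(\nu)=\sup_{f\in\mathcal L}|\nu(f)-\mathcal E(f)|$. Since $1\in\mathcal L$, normalizing $\nu$ at most doubles this error. By Kantorovich duality and Markov's inequality, it suffices to achieve $\mathbb E\,\mathrm{err}(\nu)\le\epsilon/80$. The normalized measure then fails with probability at most $0.05$.

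We use Lemma III.2(i) and condition on the phases, so that $\mathcal E(f)=S^{-1}\sum_i\tilde f(a_i)$. The Poisson sample size exceeds $2S$ with probability at most $1/S$.

For (a), take $\nu(f)=S^{-1}\sum_i\tilde f(Y_i)$. By (B1) and Cauchy–Schwarz, $\mathbb E\,\mathrm{err}(\nu)\le3\sqrt{Nd/S}+Nd/S$. So $S=CNd/\epsilon^2$ suffices.

For (b), part (a) lets us assume $d\le c_0\log N$, where $c_0\le1$ is chosen below. Set
$$m=2d,\qquad R=\sqrt{\tfrac12\log N},\qquad h=A_0m/R,\qquad S=\lceil C_1Nh^2/\epsilon^2\rceil.$$
Then $1/\log N\le h^2\le8A_0^2\log N$.

*Step 2: Splitting heavy labels.* Draw $S$ pilot samples, with counts $n_i$. Assign each later sample with label $i$ uniformly to one of $1+\lfloor Nn_i/S\rfloor$ sublabels. This gives at most $2N$ labels and leaves the measure $\mathcal E$ unchanged.

By the Chernoff bound, except with probability $1/N$, every label with $Sp_i\ge16\log N$ has $n_i\ge Sp_i/2$. After splitting, we then have
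$$|a_i|^2\le\max\{2S/N,\,16\log N\}\le r^2,\qquad r:=C_2\sqrt{\log N}/\epsilon,$$
where $C_2$ depends only on $C_1$ and $A_0$. Condition on such a pilot sample.

*Step 3: The estimator.* Let $K_h(x)=h^{-m}K(x/h)$, whose Fourier transform vanishes for $|\xi|>R$. Define a real Schwartz function $L$ by $\hat L=\hat K_h\,e^{|\xi|^2/4}$. The noise density has Fourier transform $e^{-|\xi|^2/4}$. Therefore
$$G(x):=\sum_iL(x-Y_i)\quad\text{has mean}\quad\bar G(x)=\sum_iK_h(x-a_i)\ge0.$$
Define
$$\nu(f)=\frac1S\int_{|x|\le2r}\tilde f(x)\max\{G(x),0\}\,dx.$$

*Step 4: Bias.* By (B1) and (A1),
$$\Big|\frac1S\int\tilde f\,\bar G-\mathcal E(f)\Big|\le\frac1S\sum_i\big(3|a_i|h+h^2\big)\le3\sqrt{2Nh^2/S}+2Nh^2/S.$$
If $|a_i+u|>2r$, then $|a_i+u|\le2|u|$. So the region $|x|>2r$ contributes at most $8Nh^2/S$ to $S^{-1}\int\tilde f\,\bar G$. For large $C_1$, these errors sum to at most $\epsilon/160$.

*Step 5: Fluctuations.* Uniformly in $f$, the remaining error is at most $(4r^2/S)\int_{|x|\le2r}|G-\bar G|$. Independence and Plancherel's theorem give
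$$\mathbb E\|G-\bar G\|_2^2\le2N\|L\|_2^2\le2N\,v_m(R/2\pi)^mN^{1/4}.$$
By Cauchy–Schwarz and the bound on $v_m$, the expected error is at most
$$\frac{4r^2}{S}\sqrt{2N}\,N^{1/8}\Big(\frac{2erR}{m}\Big)^{d}\le C(\log N)^2N^{-3/8}\Big(\frac{C\log N}{d}\Big)^d\epsilon^{-d}.$$
The hypothesis on $\epsilon$, together with $d\ge2$, gives $\epsilon^{-d}\le\epsilon N^{1/4}$. For small $c_0$, we have $(C\log N/d)^d\le N^{c_0\log(C/c_0)}\le N^{1/16}$. The expected error is thus at most $C\epsilon(\log N)^2N^{-1/16}$, which is below $\epsilon/160$ for $N\ge N_0$.

The protocol uses at most $3S$ samples and fails with probability at most $0.05+1/N+1/S\le0.1$. ∎

## Appendix C: General distance metrics: proofs for Section IV B

### 1. Proof of Theorem IV.4: cost of full discriminative power

The upper bound follows from Sec. IV A at a fixed accuracy below $(\Delta_*-\alpha)/2$.

For the lower bound, use (A5) with $t=t_0$ and $m=\min\{d-1,\lfloor c_\alpha\log N\rfloor\}$, where $c_\alpha\le1/\log C_0$. Let $\mathcal E=\mathcal E[\mathbf a]$, and let the second ensemble $\mathcal E'$ be an independent draw from hypothesis $0$.

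Under hypothesis $1$, Lemma A.3 and (1) give $W_1(\mathcal E,\mathcal E')\ge gt_0/2$ with probability at least $0.98$. In that case $W\ge\Delta_*:=(gt_0/2)^2$.

Under hypothesis $0$, the two ensembles are the normalizations of independent copies of the measure $\nu(f)=N^{-1}\sum_i\tilde f(e_0+tx_i)$. Its mass is at least one. Replacing each $x_i$ by $q_\eta(x_i)$ and using (A2) and (B1) gives
$$\mathbb E\sup_{f\in\mathcal L}|\nu(f)-\mathbb E\nu(f)|\le12\eta+(1+T_\eta^2)\sqrt{J_\eta/N}.$$
Choose $\eta$ and then $c_\alpha$ so that this is at most $\alpha/400$ for large $N$. Then $\mathbb E\,W_1(\mathcal E,\mathcal E')\le\alpha/100$, so $W\le\alpha$ with probability at least $0.99$.

A tester therefore identifies the hypothesis with probability at least $2/3-0.02$. Lemma A.2 gives $M>Nh^2/(2t_0^2)=\Omega_\alpha(ND^2/\log N)$. ∎

### 2. Proof of Theorem IV.5: dichotomy

Constants here may depend on $d$, $\Phi$ and $\epsilon$. By compactness, $\Phi$ is uniformly continuous. In case (a), compactness also makes it a uniformly continuous function of the average states, and tomography of those states takes $O(1)$ samples.

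*Upper bound in (b).* Fix an informationally complete measurement $\{E_l\}_{l=1}^n$. Split labels as in Appendix B.2, and apply this measurement to each of $\mathrm{Poisson}(S)$ samples. The counts $n_{il}$ are independent Poisson variables with means $Sp_i\mathrm{Tr}(E_l\rho_i)$.

A number state with Poisson occupation is a phase-averaged coherent state. Classically simulating heterodyne measurements of the number states $|n_{il}\rangle$ therefore yields $Y_i=a_i+Z_i$ in $\mathbb C^n$, where $|a_{il}|^2=Sp_i\mathrm{Tr}(E_l\rho_i)$. Steps 3–5 of Appendix B.2 learn $\mathcal E[\mathbf a]$ to any fixed $W_1$ error with $S=O(N/\log N)$.

Map a unit vector $\psi\in\mathbb C^n$ to the density matrix whose outcome distribution is closest to $(|\psi_l|^2)_l$ in Euclidean norm. This map is Lipschitz and sends $[a_i]$ to $\rho_i$. We have thus learned the original ensemble to any fixed transport error. If $\mathcal S$ is the set of pure states, rounding to a nearest pure state at most doubles that error. Evaluate $\Phi$ on the two learned measures.

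*Lower bound in (b).* After possibly exchanging the arguments of $\Phi$, there are measures $\nu_0,\nu_1$ with a common average $\bar\rho$, and a measure $\nu'$, such that
$$2\epsilon_\Phi:=\Phi(\nu_1,\nu')-\Phi(\nu_0,\nu')>0.$$
By continuity we may choose $\nu'$ finitely supported. Fix $\epsilon<\epsilon_\Phi$.

*Step 1: Lifting to vectors.* Lift $\nu_b$ to a phase-invariant measure $\tilde\nu_b$ on unit vectors in $\mathbb C^n$. For pure states, attach a uniform phase. For density matrices, take the purification $(\sqrt\rho\otimes U)\sum_l|ll\rangle$ with $U$ Haar random; its average projector is $\bar\rho\otimes I/d$. In either case $\sigma=\tilde\nu_0-\tilde\nu_1$ annihilates all polynomials in $(x,\bar x)$ of degree at most three.

*Step 2: Matching low frequencies.* Fix a real Schwartz function $\kappa$ with $\hat\kappa=1$ on the unit ball. For $0<\zeta\le1$, put $\kappa_\zeta(x)=\zeta^{2n}\kappa(\zeta x)$. Subtracting the cubic Taylor polynomial of $y\mapsto\kappa_\zeta(x-y)$ gives
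$$|\sigma*\kappa_\zeta(x)|\le C\zeta^{2n+4}(1+\zeta|x|)^{-2n-3},\qquad\text{so}\qquad\int(1+|x|^2)\,|\sigma*\kappa_\zeta|\le C\zeta^2.$$
Write $\sigma*\kappa_\zeta=\gamma_1-\gamma_0$ in positive and negative parts. These have the same mass $\ell$. Set $\mu_b=(\tilde\nu_b+\gamma_b)/(1+\ell)$. Then $\mu_0-\mu_1$ is proportional to $\sigma-\sigma*\kappa_\zeta$, so $\hat\mu_0=\hat\mu_1$ on $|\xi|\le\zeta$.

*Step 3: The test.* Draw $x_i\sim\mu_b$ independently. By the law of large numbers, $\mathcal E[\mathbf x]$ converges almost surely to the law of $[x]$ under the probability measure proportional to $|x|^2d\mu_b$. This limit is within $C\zeta^2$ in total variation of the law of $[x]$ under $\tilde\nu_b$. Trace out the purifying system, if there is one, and call the resulting ensemble $\mathcal E$.

Fix $\zeta$ small enough. For large $N$, with probability at least $0.99$,
$$|\Phi(\mathcal E,\nu')-\Phi(\nu_b,\nu')|<\epsilon_\Phi-\epsilon\qquad\text{and}\qquad\sum_i|x_i|^2\ge N/2.$$
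An estimator therefore identifies $b$ with probability at least $2/3-0.01$. Apply Lemma A.2 to $a_i=(\zeta/R)x_i$, where $R=16\sqrt{n+\log N}$. It gives $M>N\zeta^2/(4R^2)=\Omega(N/\log N)$. ∎

## Appendix D: Proof of Theorem IV.6: uniform ensembles

### 1. Large dimension

The upper bound in (a) is Theorem IV.2. For the lower bound we need a separated pair on the unit sphere, so that (A5) has uniform weights. We match moments as in Ref. [1], now to order proportional to $\log N$. Lemma A.3 supplies the factor $\epsilon^{-2}$.

Take $m=\Theta(\log N)$ as in Appendix A.4, and let $s=\lfloor m/200\rfloor$. A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. Greedy selection thus gives at least $e^{m/8}$ points of $\{\pm m^{-1/2}\}^m$ at pairwise Euclidean distance at least one.

Polynomials of degree at most $2s$ form a space of dimension $\binom{m+2s}{2s}\le(101e)^{m/100}<e^{m/8}$. So some nonzero signed measure on these points annihilates all of them. Its normalized positive and negative parts form a separated pair with equal moments through degree $2s$.

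Let $\Pi$ project onto at most $s$ particles. For $|x|=1$, the entries of $\Pi|c_{hx}\rangle\langle c_{hx}|\Pi$ are polynomials in $x$ of degree at most $2s$. Their averages under $\mu_0$ and $\mu_1$ therefore agree. Take $h^2=c's$ with $c'$ a small universal constant. Then
$$\|(1-\Pi)c_{hx}\|^2\le(eh^2/s)^s\le N^{-8}/4.$$
As in Lemma A.2(i), the two averaged coherent states are within trace distance $N^{-4}$. Appending the common factor $|c_{(h/t)e_0}\rangle$ does not change this. The argument of Appendix A.4 now gives $M>Nh^2/(2t^2)=\Omega(N\log N/\epsilon^2)$. ∎

### 2. The exponent in fixed dimension

*Lower bound in (b).* Since $\epsilon<\Delta_{k-1}$, there are pairs $(\mu,\nu)$ and $(\mu',\nu')$ with matching $(k-1)$-th moments whose Wasserstein values differ by more than $2\epsilon$. Under each hypothesis, draw the $N$ states of each ensemble independently from the corresponding measure. By (1), the Wasserstein values converge in probability to these two values.

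Given the labels, the averaged inputs are identical unless some label occurs at least $k$ times. That event has probability at most $2\binom MkN^{1-k}$. Distinguishing the hypotheses therefore requires $M=\Omega(N^{1-1/k})$.

*Upper bound in (b).* Since $\epsilon>\Delta_k$, compactness gives $\eta>0$ with the following property: two pairs of measures whose $k$-th moments are within $2\eta$ in Hilbert–Schmidt norm have Wasserstein values within $2\epsilon$.

Take $\mathrm{Poisson}(CN^{1-1/k})$ samples. Each label independently occurs at least $k$ times with probability $(1+o(1))C^k/(k!N)$. For any fixed $J$ and large enough $C$, at least $J$ labels do so with probability $0.99$. Choose $J$ of them at random; by symmetry they form a uniform subset of the labels.

Apply an informationally complete measurement and linear inversion to each block $\rho_i^{\otimes k}$. The average estimates the $k$-th moment with mean squared error $O_{d,k}(1/J)$. For large $J$, both moments are thus estimated to error $\eta$ with probability at least $0.9$. Output the midpoint of the range of $W$ over all pairs of measures consistent with these estimates. That range contains the true value and has length at most $2\epsilon$. ∎

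### 3. The moment order

*Upper bound in (c).* For Haar-random $\phi$, the variable $u=\tau(\psi,\phi)^2$ has density $(d-1)u^{d-2}$ on $[0,1]$. Put $n=\lfloor k/2\rfloor+1$ and $\lambda=n(n+d-1)$. The orthogonal polynomial of degree $n$ for this density is the Jacobi polynomial
$$P(u)={}_2F_1(-n,n+d-1;d-1;u)=1-s_1u+s_2u^2-\cdots,$$
where $s_1=\lambda/(d-1)$ and $s_2=\lambda(\lambda-d)/(2d(d-1))$. Its zeros $0<u_1<\dots<u_n$ satisfy
$$\frac1{u_1}\ge\frac{\sum_ju_j^{-2}}{\sum_ju_j^{-1}}=s_1-\frac{2s_2}{s_1}=1+\frac{\lambda}{d(d-1)}\ge\frac{n^2}{d^2}.$$
Move $\psi$ to a random $\phi$ whose Haar density is proportional to $(P(u)/(u-u_1))^2$. Orthogonality gives $\mathbb Eu=u_1$, so $\mathbb E\tau\le d/n\le2d/k$.

This density has degree at most $k$ in $|\psi\rangle\langle\psi|$. Two measures with equal $k$-th moments therefore have the same image under the move, and so are within $4d/k$ in $W_1$. By (1), $\Delta_k\le4d/k$.

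*Lower bound in (c).* Take the pair of Lemma A.1 with $m=d-1$, and let $t=\min\{t_0,m/(4k)\}$. Define the real unit vector
$$\chi(x)=\cos(t|x|)\,e_0+\sin(t|x|)\,x/|x|.$$
Its coordinates extend to entire functions bounded by $(1+t|z|)e^{t|\mathrm{Im}\,z|}$, because $|\mathrm{Im}\sqrt{z\cdot z}|\le|\mathrm{Im}\,z|$. The Paley–Wiener–Schwartz theorem [20] states that an entire function bounded by a polynomial times $e^{r|\mathrm{Im}\,z|}$ has Fourier transform supported in $|\xi|\le r$.

Each entry $f$ of $(|\chi\rangle\langle\chi|)^{\otimes k}$ is thus a bounded function with spectrum in $|\xi|\le2kt\le m/2$. Hence $f=f*\kappa$ for an even Schwartz function $\kappa$ with spectrum in $|\xi|\le m$. Since $(\mu_0-\mu_1)*\kappa=0$, we get $\int f\,d\mu_0=\int f\,d\mu_1$. The laws of $\chi(X_0)$ and $\chi(X_1)$ therefore have equal $k$-th moments.

Finally, $\tau(\chi(x),[e_0+tx])\le t|x|-\arctan(t|x|)\le t^2|x|^2$. By (1) and Lemma A.3(i), the Wasserstein distances from these two laws to $\mathcal R$ differ by at least $gt-2t^2\ge gt/2$. Hence $\Delta_k\ge gt/4\ge c\min\{1,d/k\}$. ∎
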